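# Sharp particle thresholds for sequential sampling in generalized gamma mixture models

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how many particles sequential Monte Carlo methods need to approximate the posterior distribution of the clusters, and the marginal likelihood, in a non-parametric mixture. The mixing measure is a generalized gamma or two-parameter Poisson–Dirichlet process with fixed or random $\sigma\in(0,1)$, and the $n$ observations are generated by the model. For a class of very smooth kernels on a compact parameter space there is a sharp threshold. With the $d$-variate normal location kernel and a base-line density bounded below on a cube, the logarithm of the number of particles needed by sequential importance sampling is asymptotic to $(\log n)^{d+1}/\{2(d+1)!(\log\log n)^d\}$. Resampling multiplies this quantity by exactly $1-2^{-d}$. No method that reads the data in order and never revises an allocation does better. With a normal base-line measure the order is $(\log n)^{d+1}$. The cost therefore exceeds every power of $n$ but is far from exponential. By contrast, in the compact generalized gamma model with a finite grid for $\sigma$, the usual Gibbs sampler has worst-case mixing time at least $\exp(n^c)$.

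*Keywords*: Bayesian non-parametric inference; Generalized gamma process; Marginal likelihood; Mixing time; Particle filter; Sequential imputation

## 1. Introduction

In a non-parametric mixture model, the marginal likelihood and the posterior distribution of the number $K_n$ of clusters are sums over all partitions of the observations. Besides Markov chain Monte Carlo (MCMC) sampling, the classical way to approximate them is sequential imputation (Kong *et al.*, 1994; Liu, 1996). It allocates the observations one at a time and corrects the result by importance weights. MacEachern *et al.* (1999) and Ishwaran and James (2003) developed versions that impute only the partition. Adding resampling gives the particle filters of Fearnhead (2004) and Carvalho *et al.* (2010); see Griffin (2017) for normalized random measures.

Lijoi *et al.* (2007) proposed mixtures driven by a generalized gamma process, whose parameter $\sigma$ tunes the reinforcement of large clusters. They gave $\sigma$ a discrete prior, fitted the model by a Pólya urn Gibbs sampler, and left the comparison with sequential importance sampling as an open problem. To make that comparison one must know how the number of particles has to grow with $n$.

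Existing theory gives only partial guidance. Linearly many particles suffice for models that forget their past (Cérou *et al.*, 2011), but an exchangeable sequence does not forget. Chopin (2004) found polynomially growing variances for a static parameter of fixed dimension, whereas here the dimension is infinite. Chopin *et al.* (2010) argued, with numerical evidence, that filters for mixtures degenerate. The closest general result is that of Chatterjee and Diaconis (2018), who showed that the sample size for importance sampling is governed by the typical size of the weight under the target. It does not cover resampling, and the weight must still be evaluated in each model. Work on conditional samplers (Canale *et al.*, 2022; Franzolini and Gaffi, 2026) concerns the cost of one iteration. We know of no earlier determination of the number of particles for a non-parametric mixture.

We first give a counterpart of the Chatterjee–Diaconis criterion for particle filters. Its lower bound holds for every one-pass method that does not revise allocations. We then evaluate both criteria for model-generated data. The leading constants are exact for very smooth kernels on a compact space, and the order is exact for the conjugate normal location model.

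The set-up is as follows. Let $P_0$ be a non-atomic distribution on $\mathbb X\subset\mathbb R^d$. Let $\mathbb Q_\sigma$ be the law of the stable random measure $G$ with
$$\mathbb E\exp\Big(-\int g\,\mathrm dG\Big)=\exp\Big(-\int g^\sigma\,\mathrm dP_0\Big),\qquad g\ge0 .$$
Its jumps form a Poisson process with intensity $\sigma s^{-1-\sigma}\mathrm ds/\Gamma(1-\sigma)$, and their locations are independent and identically distributed (IID) from $P_0$. With $T=G(\mathbb X)$, the model is
$$
Y_i\mid X_i\overset{\rm ind}{\sim}f(\cdot\mid X_i),\qquad X_i\mid\sigma,G\overset{\rm IID}{\sim}\tilde P=G/T,\qquad G\mid\sigma\sim\kappa(\sigma,T)\,\mathbb Q_\sigma(\mathrm dG),\qquad\sigma\sim q .\tag{1}
$$
Here $\kappa\ge0$ has mean 1 under each $\mathbb Q_\sigma$, and $q$ is any distribution on $(0,1)$, possibly degenerate. The choice $\kappa=\exp(\beta-\beta^{1/\sigma}T)$ gives the generalized gamma prior $\mathrm{GG}(\beta,\sigma)$, and $\kappa\propto T^{-\theta}$ gives the two-parameter Poisson–Dirichlet prior (Pitman, 2003). Throughout, the data are generated by model (1), and $L=\log n$.

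Section 2 describes the algorithms and gives the general criterion. Section 3 contains the thresholds. Section 4 treats the Gibbs sampler, and Section 5 discusses the scope of the results. Proofs are in Appendix A.

## 2. A general criterion for sequential methods

Write $Y_{i:j}=(Y_i,\dots,Y_j)$ and $f_P=\int f(\cdot\mid x)P(\mathrm dx)$, and let $f_P(Y_{i:j})$ be the corresponding product. The letter $p$ denotes marginal and conditional densities under model (1).

Let $Z_i$ be the quantity imputed after $i$ observations. It may be any function of $(\sigma,X_{1:i})$ that determines both $Z_{i-1}$ and the partition $\Pi_i$ induced by the ties in $X_{1:i}$. Thus the latent values may be imputed or integrated out, and so may $\sigma$. Let $\pi_i$ be the law of $Z_i$ given $Y_{1:i}$.

*Sequential importance sampling* draws $Z_0$ from its prior, and then each $Z_i$ from its conditional law given $Z_{i-1}$ and $Y_{1:i}$. The path has weight
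$$W=\prod_{i=1}^n w_i,\qquad w_i=p(Y_i\mid Z_{i-1},Y_{1:i-1}).\tag{2}$$
The output consists of $N$ independent paths with masses $W/N$.

*The filter* starts from $N$ independent prior draws of $Z_0$. At step $i$ it selects $N$ parents independently, with probabilities proportional to $w_i$, and extends each one as above. The final particles have equal masses, whose total is the product over $i$ of the averaged $w_i$. This is the fully adapted filter of Pitt and Shephard (1999).

Both are *forward methods*. By this we mean procedures that hold at each time $i$ a list of at most $N$ values of $Z_i$, subject to two rules. The list depends only on $Y_{1:i}$ and on independent randomization, and each member extends a member of the previous list. Proposals, weights and selection rules are otherwise arbitrary, so optimal resampling and beam search are included. The output is a measure on the final list, whose total mass $\hat p$ estimates $p(Y_{1:n})$.

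We use two terms, with all limits taken in probability.

(a) A method *succeeds* if $\hat p/p(Y_{1:n})\to1$ and, for every sequence of statistics of $(Z_n,Y_{1:n})$ with values in $\{1,\dots,n\}$, the total variation distance between the estimated and exact posterior laws tends to 0. One such statistic is $K_n$.

(b) A method *fails* if there are sets $\mathcal T_n$, depending only on the data, such that $\pi_n(\mathcal T_n)\to1$ while, with probability tending to 1, no final particle lies in $\mathcal T_n$.

The two algorithms above are unbiased: given the data, the expected output is $p(Y_{1:n})\pi_n$. For any unbiased method, failure implies $\hat p/p(Y_{1:n})\to0$, by Markov's inequality for the mass outside $\mathcal T_n$.

Consider the following quantities, evaluated at the true latent state:
$$D=\frac{W}{p(Y_{1:n})},\qquad h_i=\frac{p(Y_{i+1:n}\mid Z_i,Y_{1:i})}{p(Y_{i+1:n}\mid Y_{1:i})},\qquad D^*=\max_{0\le i\le n}h_i .\tag{3}$$

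**Proposition 1.** *Let $\Lambda_n$ be a deterministic positive sequence.*

*(a) If $\mathbb P(D\le\Lambda_n)\to1$ and $N/(n^2\Lambda_n)\to\infty$, sequential importance sampling succeeds. If $\mathbb P(D>\Lambda_n)\to1$ and $N/\Lambda_n\to0$, it fails.*

*(b) If $\mathbb P(D^*\le\Lambda_n)\to1$ and $N/(n^4\Lambda_n)\to\infty$, the filter succeeds. If $\mathbb P(D^*>\Lambda_n)\to1$ and $nN/\Lambda_n\to0$, every forward method fails.*

Part (a) is a form of the theorem of Chatterjee and Diaconis (2018). Part (b) says that the cost with resampling is set by the information that the remaining data carry about allocations already made. Neither part uses the particular form of the prior or of the kernel.

## 3. Thresholds under the generalized gamma prior

We describe the smoothness of a kernel by numbers $\lambda_j$, which play the role of squared singular values.

*Condition S.* The set $\mathbb X$ is compact. For some $c_0>0$, every ball of radius $\eta\le1$ centred in $\mathbb X$ has $P_0$-mass at least $c_0\eta^d$. There are functions $g_0=1,g_1,g_2,\dots$ on $\mathbb X$, which include the $d$ coordinates, and sequences $1\ge\lambda_1\ge\lambda_2\ge\dots>0$ and $1\le b_1\le b_2\le\dots$, with $\lambda_j\to0$ and $\log b_j=o\{\log(1/\lambda_j)\}$, such that the following hold.

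(S1) For $j\ge1$, the supremum norm and Lipschitz constant of $g_j$ are at most $b_j$. For all $r\ge1$ and all real $c_0,\dots,c_r$, we have $\max_j|c_j|\le b_r\sup_x|\sum_{j=0}^rc_jg_j(x)|$.

(S2) There are statistics $\psi_j$ with $\mathbb E\{\psi_j(Y)\mid X=x\}=g_j(x)$ and $\mathbb E\{\psi_j(Y)^2\mid X=x\}\le b_j/\lambda_j$.

(S3) For all distributions $P,P'$ on $\mathbb X$,
$$\chi^2(P,P'):=\int\frac{(f_P-f_{P'})^2}{f_{P'}}\le\sum_{j\ge1}b_j\lambda_j\Big\{\int g_j\,\mathrm d(P-P')\Big\}^2 .$$

(S4) The function $r(u)=\mathrm{card}\{j:\lambda_j\ge e^{-u}\}$ is regularly varying at infinity with index $a>0$.

Set
$$H_n=\frac12\sum_{j\ge1}\log^+(n\lambda_j)=\frac12\int_0^Lr(u)\,\mathrm du\sim\frac{L\,r(L)}{2(a+1)},\tag{4}$$
where the last step is Karamata's theorem. The main result is the following.

**Proposition 2.** *Assume model (1) and condition S, and let $\varepsilon>0$.*

*(a) Sequential importance sampling succeeds if $\log N\ge(1+\varepsilon)H_n$ and fails if $\log N\le(1-\varepsilon)H_n$.*

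*(b) The filter succeeds if $\log N\ge(1-2^{-a}+\varepsilon)H_n$. Every forward method fails if $\log N\le(1-2^{-a}-\varepsilon)H_n$.*

Since $H_n/\log n\to\infty$, no forward method works with polynomially many particles. The thresholds are the same whether or not the latent values are integrated out.

**Corollary 1.** *Let $f(\cdot\mid x)$ be the $N(x,I_d)$ density, let $\mathbb X$ be a cube, and let $P_0$ have a density bounded away from 0 on $\mathbb X$. Then proposition 2 holds with $a=d$ and*
$$H_n\sim\frac{(\log n)^{d+1}}{2\,(d+1)!\,(\log\log n)^d}.\tag{5}$$

For univariate data, the critical numbers of particles without and with resampling are therefore
$$n^{\{1+o(1)\}\log n/(4\log\log n)}\qquad\text{and}\qquad n^{\{1+o(1)\}\log n/(8\log\log n)} .$$
Resampling takes the square root of the cost, and no further gain in the exponent is possible for a forward method.

The gain depends on the kernel. Take the wrapped normal kernel with unit variance on the unit circle, with $P_0$ uniform. Condition S holds for the functions $\cos k\vartheta$ and $\sin k\vartheta$, with $\lambda=e^{-k^2}$ and $b$ proportional to $k$. Here (S3) follows from Parseval's identity, because the kernel is bounded below. Thus $H_n\sim\frac23L^{3/2}$, and the factor is $1-2^{-1/2}$.

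### 3.1. The information in the imputed clusters

Proposition 2 rests on the behaviour of
$$R_i=\log\frac{f_{\tilde P}(Y_{1:i})}{p(Y_{1:i})},\qquad \bar R_i=\log\frac{f_{\tilde P}(Y_{i+1:n})}{p(Y_{i+1:n}\mid Z_i,Y_{1:i})} .$$
These are linked to expression (3) by the identity
$$\log h_i=R_n-R_i-\bar R_i .\tag{6}$$

**Proposition 3.** *Assume model (1) and condition S, and put $t_i=\log(i\vee1)/L$. Uniformly in $0\le i\le n$,*
$$R_i\ge\{t_i^{a+1}-o_P(1)\}H_n,\qquad\bar R_i\ge\{(1-t_i)^{a+1}-o_P(1)\}H_n .$$
*Along any deterministic sequence $i=i_n$, both bounds are equalities up to $o_P(H_n)$.*

Thus $\log h_i$ behaves like $\{1-t^{a+1}-(1-t)^{a+1}\}H_n$ at $i=n^t$, and the bottleneck is at $i=\sqrt n$.

The reason is a mismatch of precisions. After $i$ observations the data determine $\int g_j\,\mathrm d\tilde P$ only to within about $(i\lambda_j)^{-1/2}$. Each particle, through its imputed clusters, has already fixed this integral to within about $i^{-1/2}$. Later observations test these commitments, and resampling can only choose among those already made.

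### 3.2. The price of reinforcement

The thresholds do not depend on the value of $\sigma\in(0,1)$, but the Dirichlet process can be much cheaper. With probability tending to 1, its first $C\log n$ stick breaking atoms carry all but $n^{-2}$ of the mass. Rounding their weights and locations to precision $n^{-2}$, and applying lemma 3 of Appendix A, gives $R_n\le C'L^2$ with probability tending to 1. Since $\log D\le R_n+O_P(1)$ for every prior, $\exp\{O(L^2)\}$ particles suffice. In corollary 1 with $d\ge2$, any positive $\sigma$ therefore raises the order of $\log N$.

Proposition 3 also gives $R_n/H_n\to1$. Now $e^{R_n}$ is the normalized weight of the naive method that draws $\tilde P$ from its prior and averages the likelihood. To first order in $\log N$, sequential importance sampling is no better than that method.

### 3.3. The conjugate normal base-line measure

A normal $P_0$ has unbounded support, so condition S does not apply. In this case we determine the order of $\log N$ but not the constant.

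**Proposition 4.** *In model (1), let $f(\cdot\mid x)$ be the $N(x,I_d)$ density and $P_0=N(\mu,vI_d)$. There is a constant $C$ such that sequential importance sampling and the filter succeed if $\log N\ge C(\log n)^{d+1}$. If $\log N=o\{(\log n)^{d+1}\}$, every forward method fails.*

For $d=1$ this is the model of section 3.3 of Lijoi *et al.* (2007). The posterior of $K_n$, expressed there as a sum over partitions, can thus be approximated with $n^{O(\log n)}$ particles.

## 4. The Gibbs sampler with a discrete prior on $\sigma$

The sampler of Lijoi *et al.* (2007) alternates between two operations:

(a) draw $\sigma$ from its full conditional given $X_{1:n}$;

(b) update $X_{1:n}$ by a move that preserves its posterior distribution given $\sigma$.

They took $q$ to be supported on a finite grid, to save computation. The next result holds for any move in step (b), including an exact draw.

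**Proposition 5.** *Assume condition S and model (1) with the $\mathrm{GG}(\beta,\sigma)$ prior, where $\beta>0$ is fixed and $q$ has finite support with at least two points. There is $c>0$ such that the following holds with probability tending to 1 over the data. For every $s$ in the support of $q$, the chain started from the posterior given $\sigma=s$ has probability at most $\exp(-n^c)$ of leaving $s$ within $\exp(n^c)$ iterations.*

Some grid point has posterior probability at most $\frac12$. Hence the worst-case total variation mixing time exceeds $\exp(n^c)$. In the same model, proposition 2 shows that both sequential algorithms succeed with $\log N$ bounded by a power of $\log n$.

The obstacle is that the partition separates the grid points far more sharply than the data do. This is an extreme case of a known weakness of centred parameterizations (Papaspiliopoulos *et al.*, 2007). See Franssen and van der Vaart (2022) for the information on $\sigma$ in an observed partition. The bound does not apply if $\sigma$ is summed out of the urn weights, which is therefore a natural modification.

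## 5. Concluding remarks

In the settings of propositions 2 and 4, a method that works with polynomially many particles must look ahead or revise earlier allocations, as do the resample–move schemes of Gilks and Berzuini (2001). Better proposals and better resampling rules cannot suffice.

The results have four limitations.

(a) They are asymptotic and concern data generated by the model. Formula (5) is not a finite sample recommendation.

(b) Failure concerns the joint posterior of the imputed variables and the marginal likelihood. A particular summary may still be well estimated below the threshold.

(c) Proposition 5 concerns the stated initial distributions and does not cover every initialization.

(d) The constants in proposition 4, and the case of the location–scale normal kernel, remain open.

## Appendix A

We also write $\mathbb Q_\sigma$ for the law of the whole model when $\sigma$ is fixed and $\kappa=1$. By dominated convergence, events whose probability tends to 0 under every $\mathbb Q_\sigma$ have probability tending to 0 under model (1).

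We often use the following fact. Let $Y$ be a block of observations. Let $\phi$ be a probability density depending only on variables that are independent of $Y$ given $\tilde P$. Then
$$\mathbb E\{\phi(Y)/f_{\tilde P}(Y)\}\le1 .\tag{7}$$

### A.1. Proof of proposition 1

We combine the truncation of Chatterjee and Diaconis (2018) with the usual martingale decomposition of a particle system (Del Moral, 2004). Fix the data, write $\Lambda=\Lambda_n$, and let $\hat\gamma$ be the output measure divided by $p(Y_{1:n})$.

For the filter, let $c_i$ be the product of the first $i$ averaged weights divided by $p(Y_{1:i})$, with $c_0=1$. For a function $0\le\phi\le1$ of $Z_n$, let $\phi_i$ be its conditional mean given $Z_i$ under $\pi_n$. Put
$$\zeta_{-1}=\pi_n(\phi),\qquad\zeta_i=\frac{c_i}{N}\sum_{l=1}^N(h_i\phi_i)(Z_i^l),$$
where the $Z_i^l$ are the particles. The law of $Z_i$ under $\pi_n$ is $h_i\pi_i$. Moreover, $\pi_i$ is obtained from $\pi_{i-1}$ by multiplying by $w_i/p(Y_i\mid Y_{1:i-1})$ and applying the extension step. Hence $(\zeta_i)$ is a martingale, and $\zeta_n=\hat\gamma(\phi)$. This proves unbiasedness. Applied with horizon $i$, it also gives $\mathbb Ec_i=1$.

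Suppose that $\phi$ vanishes on $\{D^*>\Lambda\}$. Then $(h_i\phi_i)^2\le\Lambda h_i$. Given the past, $c_i$ is known and the new particles are IID. The conditional variance of $\zeta_i$ is thus at most
$$(\Lambda/N)\times c_i\times c_i\,\mathbb E\{h_i(Z_i^1)\mid\text{past}\}.$$
Each of the last two factors has mean 1, so the Cauchy–Schwarz inequality gives $\mathbb E|\zeta_i-\zeta_{i-1}|\le(\Lambda/N)^{1/2}$. Unbiasedness bounds the contribution of $\{D^*>\Lambda\}$. For any statistic $V$ with values in $\{1,\dots,n\}$, we obtain
$$\mathbb E\sum_{v=1}^n|\hat\gamma(V=v)-\pi_n(V=v)|\le n(n+1)(\Lambda/N)^{1/2}+2\pi_n(D^*>\Lambda).$$
Averaging over the data proves success. For sequential importance sampling, $D$ is the density of $\pi_n$ with respect to the law of a path. The same argument in one step gives the bound $n(\Lambda/N)^{1/2}+2\pi_n(D>\Lambda)$.

For failure in part (a), take $\mathcal T_n=\{D>\Lambda\}$. Each path falls in this set with probability at most $1/\Lambda$.

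For failure in part (b), take $\mathcal T_n=\{D^*>\Lambda\}$. A member $z$ of the list at time $i$ is chosen from $Y_{1:i}$ and the randomization alone. Given these, $Y_{i+1:n}$ has density $p(\cdot\mid Y_{1:i})$, so $\mathbb Eh_i(z)\le1$. A final particle in $\mathcal T_n$ has an ancestor with $h_i>\Lambda$. The probability that such an ancestor exists is at most $(n+1)N/\Lambda$. $\square$

### A.2. Three lemmas

Under condition S, put $r_n=r(2L)$ and $b=b_{r_n}$. Both are $n^{o(1)}$. We also have $r_nL=O(H_n)$ and $L=o(H_n)$. Regular variation gives, uniformly in $t\in[0,1]$,
$$\tfrac12\sum_j\log^+(n^t\lambda_j)=\{t^{a+1}+o(1)\}H_n .\tag{8}$$
By (S4), $\sum_j\lambda_j^\varepsilon<\infty$ for every $\varepsilon>0$. Since $\lambda_j<n^{-2}$ for $j>r_n$, it follows that
$$\sum_jb_j^3\lambda_j<\infty,\qquad\sum_{j>r_n}b_j^3\lambda_j=o(1/n).\tag{9}$$

Take a maximal $\eta$-separated subset of $\mathbb X$, where $\eta=1/(4r_nb^2)$. Let $B_1,\dots,B_M$ be the disjoint balls in $\mathbb X$ of radius $\eta/3$ around its points. Then $M=n^{o(1)}$ and $\varpi:=\min_lP_0(B_l)=n^{-o(1)}$.

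For $r\le r_n$, (S1) shows that $F=\sum_{j=0}^rc_jg_j$ has Lipschitz constant at most $r_nb^2\sup|F|$. Hence any points $x_l\in B_l$ satisfy $\max_l|F(x_l)|\ge\frac12\sup|F|$, and so
$$\max_j|c_j|\le2b\max_l\Big|\sum_{j=0}^rc_jg_j(x_l)\Big|\qquad\text{whenever }x_l\in B_l\text{ for all }l.\tag{10}$$

The first lemma uses only this inequality.

**Lemma 1.** *Fix $\sigma$ and work under $\mathbb Q_\sigma$. For each $n$, let bounded functions $g_0=1,\dots,g_r$ and disjoint sets $B_1,\dots,B_M$ of $P_0$-mass at least $\varpi$ satisfy inequality (10). Let $\delta\to0$ and $k$ be such that $\varpi\delta^{-\sigma}/\log(2M)\to\infty$ and $k\delta^2/\log(2M)\to\infty$.*

*(a) With probability tending to 1, each $B_l$ contains an atom of $\tilde P$ of mass at least $\delta^2$.*

*(b) Let $U=\Gamma_k/T$, where $\Gamma_k$ is an independent gamma variable with shape $k$ and rate 1. Let $\mathscr F_k$ be generated by $(X_{1:k},Y_{1:k},U)$. There is an event in $\mathscr F_k$, of probability tending to 1, on which the conditional density of $(\int g_j\,\mathrm dG)_{0\le j\le r}$ given $\mathscr F_k$ is at most $(CbMk^{1/2}\delta^{-2})^{r+1}$. The constant $C$ is absolute.*

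*Proof.* The probability that some $B_l$ contains no jump of $G$ above $\delta$ is at most $M\exp\{-\varpi\delta^{-\sigma}/\Gamma(1-\sigma)\}$. Also $\delta\le T\le1/\delta$ with probability tending to 1. This proves part (a).

By the binomial Chernoff bound, the following event also has probability tending to 1: $U\le2k/\delta$, and each $B_l$ contains a value $x_l$ occurring at least $k\delta^2/2$ times in $X_{1:k}$. We work on this event.

We use theorem 1 of James *et al.* (2009). Given $(X_{1:k},U)$, the jumps of $G$ at the distinct sampled values are independent of each other and of the rest of $G$. The jump at a value of multiplicity $n_l$ is gamma with shape $n_l-\sigma$ and rate $U$. Conditioning also on $Y_{1:k}$ changes nothing. By Stirling's formula, the density of the jump at $x_l$ is at most $U(n_l-2)^{-1/2}\le Ck^{1/2}\delta^{-2}$.

By inequality (10), $M\ge r+1$ and the matrix $(g_j(x_l))$ has least singular value at least $\{2b(r+1)^{1/2}\}^{-1}$. The Cauchy–Binet formula gives a minor of order $r+1$ with absolute value at least $(2bM)^{-(r+1)}$. Condition on all of $G$ except the corresponding $r+1$ jumps. A linear change of variables proves part (b). $\square$

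Under condition S we may take $\delta=\{\varpi/(LM)\}^{1/\sigma}=n^{-o(1)}$ and $k=\lceil n^s\rceil$, for any $s>0$.

**Lemma 2.** *Suppose that $x$ has an unbiased estimator from one observation, with uniformly bounded variance. If the supremum norm and Lipschitz constant of $g$ are at most $b$, then*
$$\mathbb E\,\mathrm{var}\Big(\int g\,\mathrm d\tilde P\,\Big|\,Z_i,Y_{1:i}\Big)\le\frac{Cb^2}{i\vee1}.$$

*Proof.* It suffices to treat $i\ge1$ and $Z_i=\Pi_i$. The average $\bar g=i^{-1}\sum_{l\le i}g(X_l)$ estimates $\int g\,\mathrm d\tilde P$ with mean-squared error at most $b^2/i$.

Given $\Pi_i$, the distinct values are IID from $P_0$, so they remain independent given $Y_{1:i}$. A value of multiplicity $n_l$ can be estimated from its cluster with mean-squared error at most $C/n_l$. The expected posterior variance of $g$ at that value is thus at most $Cb^2/n_l$. Hence
$$\mathbb E\,\mathrm{var}(\bar g\mid\Pi_i,Y_{1:i})\le\mathbb E\sum_l(n_l/i)^2\,Cb^2/n_l=Cb^2/i .$$
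The conditional mean of $\bar g$ therefore estimates $\int g\,\mathrm d\tilde P$ with mean-squared error $O(b^2/i)$. $\square$

The hypothesis holds under condition S, because the coordinates are among the $g_j$. The last lemma is a conditional form of a standard covering bound; compare Yang and Barron (1999).

**Lemma 3.** *Let $Y$ be a block of at most $m$ observations that is independent of a $\sigma$-field $\mathscr H$ given $\tilde P$. Suppose that $J$ sets of distributions, chosen $\mathscr H$-measurably, cover $\tilde P$ with probability tending to 1, and that $\chi^2(P,P')\le2/m$ within each set. Then $\log\{f_{\tilde P}(Y)/p(Y\mid\mathscr H)\}\le\log J+O_P(1)$.*

*Proof.* Condition on $\mathscr H$, and let $\mathcal C$ be one of the sets, with conditional probability $\alpha>0$. Then $p(Y\mid\mathscr H)$ is at least $\alpha$ times the average of $f_{P'}(Y)$ over $P'\in\mathcal C$. For $P,P'\in\mathcal C$, the mean of $f_P(Y)/f_{P'}(Y)$ under $f_P$ is at most $(1+2/m)^m\le e^2$. Jensen's inequality gives
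$$\mathbb E\{\mathbb I_{\mathcal C}(\tilde P)f_{\tilde P}(Y)/p(Y\mid\mathscr H)\mid\mathscr H\}\le e^2 .$$
Sum over the sets and apply Markov's inequality. $\square$

### A.3. Proof of proposition 3

*Upper bounds.* For $R_i$ with $i\ge1$, let $\mathscr H$ be trivial and $(k,m)=(1,i)$. For $\bar R_i$, let $\mathscr H$ be generated by $(Z_i,Y_{1:i})$ and $(k,m)=(i\vee1,n)$.

By lemma 2 and Chebyshev's inequality, with probability tending to 1 all the integrals $\int g_j\,\mathrm d\tilde P$, $1\le j\le r_n$, lie in $\mathscr H$-measurable intervals of length $n^{o(1)}k^{-1/2}$. Cut the $j$th interval into pieces of length at most $(mr_nb\lambda_j)^{-1/2}$. By (S3) and expression (9), $\chi^2\le2/m$ within each resulting box. The number $J$ of boxes satisfies
$$\log J\le\sum_{j\le r_n}\log\{1+n^{o(1)}(m\lambda_j/k)^{1/2}\}\le\tfrac12\sum_j\log^+(m\lambda_j/k)+o(H_n).$$
Lemma 3 and equation (8) give the upper bounds.

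*Lower bounds.* We adapt the argument of Rissanen (1986), working under $\mathbb Q_\sigma$. Fix $0<s<t\le1$. Put $k=\lceil n^s\rceil$, $m=\lfloor n^t\rfloor$, $r=r\{(t-s)L\}$ and $Y=Y_{k+1:m}$.

Let $\hat g_j(Y)$ be the average of $\psi_j$ over this block, and let $e_j=[Lrb/\{(m-k)\lambda_j\}]^{1/2}$. Define
$$\mathcal A(y)=\Big\{G:\ T\le L,\ \Big|\int g_j\,\mathrm dG-\hat g_j(y)\,T\Big|\le Le_j\ \text{ for }1\le j\le r\Big\}.$$
By (S2) and Chebyshev's inequality, $G\in\mathcal A(Y)$ with probability tending to 1.

For each $y$, the set $\mathcal A(y)$ confines $(\int g_j\,\mathrm dG)_{0\le j\le r}$ to a region of volume $L\prod_j(2Le_j)$. On the event of lemma 1(b), it follows that, uniformly in $y$,
$$\mathbb Q_\sigma\{G\in\mathcal A(y)\mid\mathscr F_k\}\le e^{o(H_n)}\prod_{j=1}^r\Big(\frac{k}{m\lambda_j}\Big)^{1/2}=\exp\big[-\{(t-s)^{a+1}+o(1)\}H_n\big].$$

Let $E_n$ be the intersection of that event with $\{G\in\mathcal A(Y)\}$, so that $\mathbb Q_\sigma(E_n)\to1$. Let $\phi$ be any $\mathscr F_k$-measurable density for $Y$, and put $x=\{(t-s)^{a+1}-\varepsilon\}H_n$. Integrate over $y$, replacing $f_{\tilde P}(y)$ by $e^x\phi(y)$ on the set where the latter is larger. For large $n$ this gives
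$$\mathbb Q_\sigma\{E_n,\ f_{\tilde P}(Y)\le e^x\phi(Y)\}\le e^{-\varepsilon H_n/2}.\tag{11}$$
The event $E_n$ does not depend on $\phi$, and the bound is $o(1/n)$. It can therefore be applied to $n+1$ densities at once.

For $i\le k$, take $t=1$ and factorize
$$p(Y_{i+1:n}\mid Z_i,Y_{1:i})=p(Y_{i+1:k}\mid Z_i,Y_{1:i})\,p(Y_{k+1:n}\mid Z_i,Y_{1:k}).$$
By inequality (7), the first factor exceeds $n^2f_{\tilde P}(Y_{i+1:k})$ with probability at most $n^{-2}$. Apply inequality (11) to the second. With probability tending to 1,
$$\bar R_i\ge\{(1-s)^{a+1}-\varepsilon\}H_n-2L\qquad\text{for all }i\le k.$$
Splitting $p(Y_{1:i})$ at $k$ and $m$ gives in the same way
$$R_i\ge\{(t-s)^{a+1}-\varepsilon\}H_n-4L\qquad\text{for all }i\ge m.$$
Inequality (7) alone gives $R_i,\bar R_i\ge-2L$ for all $i$, with probability tending to 1. Let $s$ and $t$ run through an arbitrarily fine finite grid. This proves the uniform bounds under each $\mathbb Q_\sigma$, and hence under model (1). $\square$

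### A.4. Proof of proposition 2

The predictive density $p(\cdot\mid Z_i,Y_{1:i})$ is $f_{\bar P_i}$, where $\bar P_i=\mathbb E(\tilde P\mid Z_i,Y_{1:i})$. By (S3), lemma 2 and expression (9), $\mathbb E\chi^2(\tilde P,\bar P_i)\le C/(i\vee1)$. The Kullback–Leibler divergence is at most $\chi^2$, so
$$\mathbb E\log\{f_{\tilde P}(Y_{1:n})/W\}=O(L).$$
Successive conditioning gives $\mathbb E\{W/f_{\tilde P}(Y_{1:n})\}\le1$, so the negative part of this logarithm has mean at most 1. Therefore
$$\log D=R_n+O_P(L)=\{1+o_P(1)\}H_n .$$

Next, $t^{a+1}+(1-t)^{a+1}$ has minimum $2^{-a}$, at $t=\frac12$. Equation (6) and the uniform part of proposition 3 give $\log D^*\le\{1-2^{-a}+o_P(1)\}H_n$. Taking $i=\lfloor\sqrt n\rfloor$ gives the reverse inequality. Since $L=o(H_n)$, proposition 1 completes the proof. $\square$

### A.5. Proof of corollary 1

Translate so that $\mathbb X=[-A,A]^d$. Use the monomials $g_\alpha(x)=x^\alpha$, ordered by degree, with $\lambda_\alpha=1/|\alpha|!$ and $b_\alpha=C^{|\alpha|}$ for large $C$.

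Expansion in Chebyshev polynomials shows that the coefficients of a polynomial of degree at most $k\ge1$ are bounded by $C^k$ times its supremum on the cube. This gives (S1).

For (S2), use products of Hermite polynomials. If $Y\sim N(x,1)$, then $\mathbb E\,\mathrm{He}_j(Y)=x^j$ and
$$\mathbb E\,\mathrm{He}_j(Y)^2=\sum_{l=0}^j\binom jl^2l!\,x^{2(j-l)}\le j!\,(1+|x|)^{2j}.$$

For (S3) we follow the moment comparison of Wu and Yang (2020). Let $\Delta=P-P'$, let $\mu'$ be the mean of $P'$, and let $\varphi$ be the standard normal density. Jensen's inequality gives $f_{P'}(y)\ge e^{-dA^2/2}\varphi(y-\mu')$. Moreover,
$$\int\frac{(f_P-f_{P'})^2}{\varphi(\cdot-\mu')}=\iint e^{(x-\mu')\cdot(x'-\mu')}\Delta(\mathrm dx)\Delta(\mathrm dx')=\sum_\alpha\frac1{\alpha!}\Big\{\int(x-\mu')^\alpha\,\mathrm d\Delta\Big\}^2 .$$
By the binomial theorem and the Cauchy–Schwarz inequality, the last square is at most
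$$2^{|\alpha|}\sum_{\nu\le\alpha}\binom\alpha\nu A^{2|\alpha-\nu|}\Big(\int x^\nu\,\mathrm d\Delta\Big)^2 .$$
Summing over $\alpha$ yields
$$\chi^2(P,P')\le e^{3dA^2}\sum_\nu\frac{2^{|\nu|}}{\nu!}\Big(\int x^\nu\,\mathrm d\Delta\Big)^2 .\tag{12}$$
Since $1/\nu!\le d^{|\nu|}/|\nu|!$, this proves (S3). Finally, Stirling's formula gives $r(u)\sim(u/\log u)^d/d!$. This proves (S4) with $a=d$, and formula (5). $\square$

### A.6. Proof of proposition 4

Take $\mu=0$.

*Upper bound.* Choose $A=C_1\sqrt L$ so that $P_0$ gives mass at most $n^{-3}$ to the complement of $[-A,A]^d$. With probability tending to 1, $\tilde P$ gives it mass at most $n^{-2}$. Consider the modified model in which we condition on this event and sample from the normalized restriction $\tilde P_A$ of $\tilde P$ to the cube. The joint laws of $(\tilde P,Y_{1:n})$ in the two models differ by $o(1)$ in total variation. For large $n$, $p(Y_{1:n})$ is at least half the modified marginal density.

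In inequality (12), the terms of degree above $C_2L$ contribute at most $1/n$ when $C_2$ is large. There are $O(L^d)$ other terms. Each normalized moment $(2^{|\nu|}/\nu!)^{1/2}\int x^\nu\mathrm dP$ is bounded by $e^{dA^2}=n^{O(1)}$. Rounding these moments to precision $n^{-C_3}$ gives a cover for lemma 3 with $\log J=O(L^{d+1})$.

In the modified model, $f_{\tilde P}(Y_{1:n})/f_{\tilde P_A}(Y_{1:n})$ has mean 1. Hence, for some constant $C_4$,
$$\mathbb P(R_n\le C_4L^{d+1})\to1 .\tag{13}$$
For $d=1$ this is the entropy order found by Ghosal and van der Vaart (2001). As before, $\log D\le R_n+O_P(1)$. By expressions (6) and (7), $\log D^*\le R_n+4L$ with probability tending to 1. Proposition 1 gives success.

*Lower bound.* Fix $\varepsilon>0$. Choose $\sigma_0>0$ and $\kappa_0$ such that $\{\sigma\ge\sigma_0,\ \kappa\le\kappa_0\}$ has probability at least $1-\varepsilon$. For $t\in(0,\frac12)$, put $i=\lfloor n^t\rfloor$ and $\rho^2=v\sigma_0\log i/(100d)$.

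Let $g_1,\dots,g_r$ be the functions $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, where $\xi$ runs over one member of each pair $\pm\xi$ in $(\pi/\rho)\mathbb Z^d$ with $0<|\xi|^2\le L/4$. Then $r=O(L^d)$. For large $n$ also $r\ge c_1t^{d/2}L^d$, with $c_1>0$ independent of $t$.

Together with $g_0=1$, these functions are orthogonal on $[-\rho,\rho]^d$, and their Lipschitz constants are at most $\sqrt L$. The construction preceding lemma 1 therefore gives inequality (10) on this cube, with $b$ and $M$ bounded by powers of $L$ and $\varpi\ge i^{-\sigma_0/200-o(1)}$. Lemma 1 applies for every $\sigma\ge\sigma_0$, with $\delta=i^{-1/100}$ and $k=\lceil i^{1/4}\rceil$.

Let $S=(Z_i,Y_{1:i})$, and let $m_j(S)$ be the conditional mean of $\int g_j\,\mathrm d\tilde P$ given $S$. Let $E$ be the intersection of the event in lemma 1(b) with
$$\Big\{\sigma\ge\sigma_0,\ \kappa\le\kappa_0,\ T\le L,\ \max_j\Big|m_j(S)-\int g_j\,\mathrm d\tilde P\Big|\le i^{-1/3}\Big\}.$$
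By lemma 2, $\mathbb P(E)\ge1-\varepsilon-o(1)$. The volume argument of Appendix A.3 gives, uniformly in $z\in\mathbb R^r$ and for large $n$,
$$\mathbb P\big\{E,\ \max_j|m_j(S)-z_j|\le2i^{-1/3}\big\}\le\kappa_0\,\big(i^{1/8+1/50+o(1)}\big)^{r+1}L\,(6Li^{-1/3})^r\le i^{-r/6}.$$

Let $\hat g_j$ be $e^{|\xi|^2/2}$ times the average of $g_j$ over $Y_{i+1:n}$. It is unbiased for $\int g_j\,\mathrm d\tilde P$, with variance $O(n^{-3/4})$. Consider the event
$$\big\{\mathbb P(E\mid S)\ge\tfrac12,\ \max_j|m_j(S)-\hat g_j|\le2i^{-1/3}\big\}.$$
Under the joint law of $S$ and $Y_{i+1:n}$ it has probability at least $1-3\varepsilon-o(1)$. Under the product of their marginal laws it has probability at most $2i^{-r/6}$. Therefore, with probability at least $1-3\varepsilon-o(1)$,
$$p(Y_{i+1:n}\mid S)/p(Y_{i+1:n})\ge i^{r/7}.$$

On the other hand,
$$\frac{p(Y_{i+1:n}\mid Y_{1:i})}{p(Y_{i+1:n})}=e^{R_i}\,\frac{p(Y_{1:i}\mid Y_{i+1:n})}{f_{\tilde P}(Y_{1:i})},$$
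and the last ratio is $O_P(1)$ by inequality (7). Apply expression (13) with sample size $i$. With probability at least $1-3\varepsilon-o(1)$,
$$\log h_i\ge\{c_1t^{1+d/2}/7-C_4t^{d+1}-o(1)\}L^{d+1}.$$
The constant is positive for small $t$. Thus $\log D^*/L^{d+1}$ is bounded away from 0 in probability. If $\log N=o(L^{d+1})$, proposition 1(b) applies with $\Lambda_n=n^2N$. $\square$

### A.7. Proof of proposition 5

*Step 1: the partition identifies the grid point.* Under $\mathbb Q_s$, sample in continuous time, visiting each atom at a rate equal to its jump. The number of atoms seen by time $u$ is $\mathcal N(u^s)$, where $\mathcal N$ is a unit rate Poisson process. The $n$th draw occurs at time $\Gamma_n/T$, with $\Gamma_n$ gamma of shape $n$. Hence $K_n=\mathcal N\{(\Gamma_n/T)^s\}$.

For $\alpha>s$, the event $K_n\ge n^\alpha$ implies one of
$$\mathcal N(n^\alpha/2)\ge n^\alpha,\qquad\Gamma_n>2n,\qquad T\le2^{1+1/s}n^{1-\alpha/s}.$$
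For $0<\alpha<s$, the event $K_n\le n^\alpha$ implies one of
$$\mathcal N(2n^\alpha)\le n^\alpha,\qquad\Gamma_n<n/2,\qquad T\ge2^{-1-1/s}n^{1-\alpha/s}.$$

The generalized gamma law has density $\exp(\beta-\beta^{1/s}T)\le e^\beta$ with respect to $\mathbb Q_s$. This density controls the upper tail of $T$. The Laplace transform gives $\mathbb Q_s(T\le x)\le\exp(1-x^{-s})$, which controls the lower tail. Chernoff bounds handle the other events.

Let $\hat\sigma$ be the grid point nearest to $\log K_n/L$. We conclude that $\mathbb P(\hat\sigma\ne\sigma)\le\exp(-n^{c_1})$ for some $c_1>0$ and all large $n$.

*Step 2: the data leave appreciable mass on every grid point.* We show that, with probability tending to 1,
$$\mathbb P(\sigma=s\mid Y_{1:n})\ge\exp(-n^{o(1)})\qquad\text{for every grid point }s.\tag{14}$$

Take $r=r_n$. By lemma 1(a), we may suppose that $\tilde P$ has an atom $x_l\in B_l$ of mass at least $\delta^2=n^{-o(1)}$ for every $l$. By inequality (10), any change in the integrals of $g_0,\dots,g_r$ can be produced by changing these $M$ masses by at most $n^{o(1)}$ times its size. By Carathéodory's theorem, the rest of $\tilde P$ has the same integrals as a measure with at most $r+1$ atoms.

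Let $G'\sim\mathbb Q_s$, and let $G'_0$ be its part with jumps at most $\tau$. With probability at least $\frac12$, $G_0'$ has mass at most $C\tau^{1-s}$. On this event, add $2\tau$ to each Carathéodory weight. Then adjust the masses at the $x_l$ so that the resulting discrete measure $\nu$ satisfies
$$\int g_j\,\mathrm d(\nu+G'_0)=\int g_j\,\mathrm d\tilde P,\qquad0\le j\le r .$$
For a sufficiently small $\tau=n^{-o(1)}$, the adjustments are at most $\delta^2/2$. The measure $\nu$ then consists of $K\le M+r+1$ points with weights in $[2\tau,1]$.

The jumps of $G'$ above $\tau$ form a Poisson process independent of $G'_0$, with total intensity $O(\tau^{-s})$. Require it to consist of exactly $K$ points, matching those of $\nu$ to within $n^{-2}$ in weight and location. This has probability at least
$$e^{-O(\tau^{-s})}\,\{c\,n^{-2(d+1)}\}^K/K!=\exp(-n^{o(1)}).$$

In that case $G'(\mathbb X)\le2$, so the generalized gamma density is bounded below. The normalization $P'$ of $G'$ matches the integrals of $g_1,\dots,g_r$ under $\tilde P$ to within $n^{-2+o(1)}$. By (S3) and expression (9), $\chi^2(\tilde P,P')\le2/n$.

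The $\mathrm{GG}(\beta,s)$ prior thus gives this neighbourhood of $\tilde P$ mass at least $\exp(-n^{o(1)})$. The Jensen argument of lemma 3 yields
$$p(Y_{1:n}\mid\sigma=s)\ge\exp(-n^{o(1)})\,f_{\tilde P}(Y_{1:n})$$
with probability tending to 1. Since $p(Y_{1:n})/f_{\tilde P}(Y_{1:n})=O_P(1)$ by inequality (7), inequality (14) follows.

*Step 3: the escape probability.* Let $\sigma'$ be a fresh draw from the full conditional. The pairs $(\sigma,X_{1:n})$ and $(\sigma',X_{1:n})$ have the same law. Step 1 therefore gives $\mathbb P(\sigma'\ne\sigma)\le2\exp(-n^{c_1})$. By Markov's inequality and inequality (14), with probability tending to 1,
$$\mathbb P(\sigma'\ne s\mid\sigma=s,Y_{1:n})\le\frac{\mathbb P(\sigma'\ne\sigma\mid Y_{1:n})}{\mathbb P(\sigma=s\mid Y_{1:n})}\le\exp(-n^{c_1}/2)$$
for every grid point $s$.

Until it first leaves $s$, the sampler coincides with the chain in which $\sigma$ is held at $s$. That chain is stationary for the posterior given $\sigma=s$. A union bound over $\exp(n^c)$ iterations proves the result for any $0<c<c_1$. $\square$
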